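\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{The Cost of Constructing Softmax from Binary Classifiers Under Log-Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under log-loss, the regret of a one vs.\ all (OVA) or hierarchical classifier is controlled by the regrets of its binary components. We show that these components can be far harder to learn than the multiclass classifier itself. Assuming the hardness of learning with errors, we construct $K$-class problems on which Softmax regression attains vanishing log-loss in polynomial time, while OVA has log-loss at least $(1-\delta)\log K$ with any polynomial-time binary learners. Here $\delta>0$ is arbitrary, so OVA is hardly better than a uniform guess. We prove the same for hierarchical classification on any prescribed tree. Assuming local pseudorandom generators, even the best tree in hindsight does not give a polynomial-time learner.

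We also give an unconditional bound. For separated Gaussian classes with random centers in dimension $d$, the least regret of a hierarchical classifier that reads $V$ parameter bits per label is $\log(Kd/V)\pm O(\log\log K)$, over all trees and all types of binary classifiers.
\end{abstract}

\section{Introduction}
A soft classifier assigns a probability to each of $K$ classes, and is commonly judged by its logarithmic loss (log-loss). Such classifiers are often assembled from binary ones, each trained on its own relabeling of the data \cite{DB,HT,ASS,RK,MB}. The one vs.\ all (OVA) method trains a classifier for each class and normalizes the outputs. The hierarchical method places the classes at the leaves of a binary tree and multiplies the outputs along a path.

These constructions are supported by regret bounds \cite{CPT,BDLM,Wyd}. For log-loss, Ben-Yishai and Ordentlich \cite{BO} showed that the OVA regret is at most the sum of the binary regrets, and that the hierarchical regret equals a weighted sum of them. In this sense a $K$-class problem is equivalent to $K-1$ binary problems. In their experiments, however, trees of logistic regressions fell behind Softmax. They therefore proposed \emph{leveraged} nodes, each as rich as a Softmax model, and left the choice of the tree and the number of parameters for further study.

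A regret bound says that good binary classifiers suffice. It does not say that they can be found, or that they are small. We ask whether they can, in the basic case where the multiclass problem is solved by Softmax regression, which is a convex problem.

Earlier comparisons with Softmax mostly concern linear nodes. Daniely, Sabato and Shalev-Shwartz \cite{DSS} showed that when there are many more classes than dimensions, a tree of linear classifiers with randomly placed labels has large classification error. See also \cite{PLC} on the bias of hierarchical Softmax. On the computational side, the closest results are the hardness theorems of Klivans and Sherstov \cite{KS}, Daniely and Vardi \cite{DV} and Tiegel \cite{Tie} for intersections of halfspaces. They indicate that \emph{some} binary relabeling of a linear multiclass problem is hard, and label noise has a similar effect \cite{DMRT}. One hard relabeling costs at most $\log 2$, however. Moreover, the relabelings used by a reduction jointly determine the class, and a learner that pools sufficiently informative coarse labels can simulate Softmax training \cite{FKKT}. A failure of the whole reduction must therefore come from the separate training of its parts.

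We prove that such a failure occurs, and that it is essentially total. Under the learning with errors (LWE) assumption, there are problems that are easy for Softmax on which OVA has regret at least $(1-\delta)\log K$ (Theorem~\ref{thm:ova}). The binary learners may be arbitrary polynomial-time algorithms, such as deep networks. If they use independent samples and report $O(\log K)$ bits, no other fusion rule helps, and the error probability tends to one (Corollary~\ref{cor:fusion}).

The same regret bound holds for the hierarchical method on every prescribed tree (Theorem~\ref{thm:tree}). If the tree is chosen with full knowledge of the distribution, we obtain a weaker bound under a different assumption. It still rules out learning in time polynomial in $d$, $K$ and the inverse regret (Theorem~\ref{thm:learned}).

Finally, we consider the Gaussian model of \cite[Scenario A]{BO}, with no computational assumption. We determine the trade-off between the regret and the number of parameter bits read per label, over all trees and node types (Theorem~\ref{thm:size} and Corollary~\ref{cor:size}). A related bound holds for every normalized architecture (Theorem~\ref{thm:any}).

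Section~\ref{sec:form} sets up the model and Section~\ref{sec:family} builds the hard problems. Sections~\ref{sec:ova} and~\ref{sec:tree} treat OVA and hierarchical classification. Section~\ref{sec:size} treats the number of parameters, and Section~\ref{sec:conc} discusses the scope of the results.

\section{Problem Formulation\label{sec:form}}
Let $X\in\mathbb{R}^d$ be the observation and $Y\in\mathcal{Y}$ the label, where $|\mathcal{Y}|=K$. Logarithms are natural. A soft classifier $Q$ has log-loss
\[
L(Q)=\E\log\frac{1}{Q(Y\mid X)}
\]
and regret $L(Q)-H(Y\mid X)$. The uniform guess has log-loss $\log K$. A Softmax classifier has the form $Q(y\mid x)\propto e^{f_y(x)}$ with affine scores $f_y$.

\begin{definition}[Binary learner]
A binary problem is a map $\phi:\mathcal{Y}\to\{0,1,*\}$, where $*$ marks the classes that do not take part. A learner for $\phi$ receives $N$ i.i.d.\ pairs $(X_i,\phi(Y_i))$ and returns a function $q:\mathbb{R}^d\to(0,1)$. It is \emph{efficient} if training and evaluation are done by randomized circuits of size polynomial in $K$ and $d$.
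\end{definition}

Outputs are written as binary fractions, so $|\log q|$ is polynomially bounded. Each binary problem may have its own learner, subject to a common polynomial bound. Unless stated otherwise, the learners may share the training observations and their random bits.

OVA uses the problems $\phi_y(y')=\ind{y'=y}$ and predicts
\[
Q^{\mathrm{OVA}}(y\mid x)=\frac{q_y(x)}{\sum_{y'}q_{y'}(x)}.
\]
The hierarchical method uses a binary tree $T$ whose leaves are the classes. An internal node $v$ splits the set $S_v$ of classes below it into $S_v^0$ and $S_v^1$. Its problem $\phi_v$ equals $b$ on $S_v^b$ and $*$ outside $S_v$. The prediction $Q^T(y\mid x)$ is the product of the branch probabilities on the path to $y$. With $\ell(q,1)=-\log q$, $\ell(q,0)=-\log(1-q)$ and $\ell(q,*)=0$, we have
\begin{equation}\label{eq:chain}
L(Q^T)=\sum_v\E\,\ell\bigl(q_v(X),\phi_v(Y)\bigr).
\end{equation}

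Our hard problems depend on a random \emph{secret}, which is drawn once, before any sample. The learners may know everything about the construction except the secret. We compute $L(Q)$ for a fixed secret and a fixed outcome of training, so it is a random variable.

We use the following form of LWE. A quantity is \emph{negligible} if it decays faster than every inverse polynomial.

\begin{assumption}[LWE]\label{as:lwe}
For every constant $c$ there are a polynomially bounded modulus $p=p(n)\ge n^c$ and an efficiently samplable integer noise $e$, with $|e|\le p/n^c$, for which the following holds. Let $s$ be uniform on $\{0,1\}^n$. Then polynomially many pairs $(a,\langle a,s\rangle+e\bmod p)$, each with fresh noise and fresh uniform $a\in\mathbb{Z}_p^n$, can be distinguished from uniform pairs by polynomial-size circuits only with negligible advantage.
\end{assumption}

This is implied by the worst-case hardness of approximating standard lattice problems within polynomial factors \cite{Reg,BLPRS,Mic}.

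\section{A Family of Linearly Separable Problems\label{sec:family}}
The building block encodes a bit in a form that is hard to read, but becomes linear once an auxiliary index is revealed. This idea comes from the hardness proofs in \cite{KS,DV}.

\begin{definition}[Bit encoder]\label{def:enc}
A bit encoder with $m$ indices has a random key $s$. For each key it has a randomized map from a bit $b$ to a vector $Z$, and nonnegative values $\psi_{s,1}(Z),\dots,\psi_{s,m}(Z)$ that are affine in $Z$, such that:
\begin{enumerate}
\item If $b=0$, then $\psi_{s,j}(Z)\ge 1/2$ for all $j$.
\item If $b=1$, there is an index $J=J(s,Z)$ with $\psi_{s,J}(Z)\le 1/(4K)$, and $\psi_{s,j}(Z)\ge1/2$ for all $j\ne J$.
\end{enumerate}
It also has an efficiently samplable distribution $\mathcal{U}$ that does not depend on the key. Its \emph{advantage} $\eta$ is the largest advantage with which a circuit distinguishes independent encodings of a fixed bit sequence, under one random key, from independent draws from $\mathcal{U}$.
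\end{definition}

The advantage depends on the circuit size and on the length of the sequence. Both will be polynomial, and determined by the learners under discussion.

\begin{lemma}[LWE encoder]\label{lem:enc}
Under Assumption~\ref{as:lwe}, for every $\delta\in(0,1)$ and all large $K$ there is a bit encoder with $m=\lceil K^{\delta/2}\rceil+1$ and negligible advantage. The vector $Z$ has fewer than $m^2$ coordinates, all in $[0,1]$, and the coefficients of each $\psi_{s,j}$ have $\ell_1$ norm at most $16m^2$.
\end{lemma}
\begin{proof}
Take $n=m-1$ and $c=\lceil 2/\delta\rceil$, so that $n^c\ge K$. Represent $\mathbb{Z}_p$ by $\{0,\dots,p-1\}$. To encode $b$, draw $a$ and $e$ and set
\[
a_0=\langle a,s\rangle+e+b\lfloor p/2\rfloor \bmod p .
\]
Let $Z$ list the monomials of degrees one and two in the $m$ entries of $(a,a_0)/p$. Let $\mathcal{U}$ be the law of $Z$ for uniform $(a,a_0)$. Adding $b\lfloor p/2\rfloor$ preserves uniformity, so the advantage is negligible in $n$, and hence in $K$.

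Compute $u=2(\langle a,s\rangle-a_0)/p$ over the reals. It lies in $(-2,2n)$, and within $(2|e|+1)/p\le3/K$ of an integer with the parity of $b$. Put
\[
\psi_{s,j}(Z)=\bigl(u-(2j-3)\bigr)^2,\qquad j=1,\dots,m .
\]
The numbers $2j-3$ are the odd integers from $-1$ to $2n-1$, so both conditions hold for $K\ge36$. The coefficients of $u-(2j-3)$ have $\ell_1$ norm at most $4m$, which gives the last claim.
\end{proof}

We now assemble a multiclass problem. Choose $G$ disjoint \emph{groups} of $m$ classes, and write $(g,j)$ for class $j$ of group $g$. The remaining classes have probability zero. Give the groups distinct ranks $\pi(g)\in\{0,\dots,G-1\}$ and independent keys $s_g$. The secret consists of the keys and the ranks. A sample is drawn in three steps.
\begin{enumerate}
\item Draw a nonzero \emph{pattern} $B\in\{0,1\}^G$, from a law that may depend on $\pi$ but not on the keys. Call $g$ \emph{active} if $B_g=1$.
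\item For each $g$, independently, encode $B_g$ under $s_g$ into a \emph{block} $Z_g$. Let $J_g$ be its index, with $J_g=0$ if $g$ is inactive.
\item Let $\Gamma$ be the active group of smallest rank. Output $X=(1,(Z_g)_g)$ and $Y=(\Gamma,J_\Gamma)$.
\end{enumerate}

Call a problem \emph{easy for Softmax} if $d\le K^2$, the label is a function of $X$, and stochastic gradient descent (SGD) on the Softmax log-loss attains expected loss $2\epsilon$ from $O(K^7\epsilon^{-2}\log^2(K/\epsilon))$ samples, for every $\epsilon\in(0,1)$. For such problems regret and log-loss coincide.

\begin{lemma}[Softmax learns]\label{lem:easy}
For every encoder, pattern law and secret, there are linear scores under which the true class always wins by at least $1/(4G)$. With the LWE encoder the problem is easy for Softmax.
\end{lemma}
\begin{proof}
Give the unused classes the score $-1$, and set
\[
f_{g,j}(X)=-\psi_{s_g,j}(Z_g)-\frac{\pi(g)}{2G}.
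\]
The true class scores at least
\[
-\frac1{4G}-\frac{\pi(\Gamma)}{2G}\ \ge\ -\frac12+\frac1{4G}.
\]
The class $(g,J_g)$ of another active group scores at most $-(\pi(\Gamma)+1)/(2G)$. Every other class scores at most $-1/2$. This proves the margin.

After multiplying the scores by $4G\log(K/\epsilon)$, the Softmax loss is at most $\log(1+\epsilon)\le\epsilon$ on every sample. For the LWE encoder $d\le Gm^2\le K^2$, and the scaled weights have Euclidean norm $O(K^{5/2}\log(K/\epsilon))$. The loss is convex and $\sqrt2\|X\|$-Lipschitz in the weights. For a convex $\Lambda$-Lipschitz loss, $N$ steps of averaged SGD come within $\Lambda R/\sqrt N$ of any comparator of norm at most $R$, in expectation \cite[Ch.~14]{SSBD}. The claim follows.
\end{proof}

A binary problem that splits a group may expose the key of that group. The next lemma says that the other blocks remain useless.

Let $\phi$ be constant on each group other than $g$. The \emph{record} of a sample is $(X,B,\Gamma,J_g,\phi(Y))$. To \emph{scramble} it is to replace every block $Z_h$ with $h\ne g$ by a fresh draw from $\mathcal{U}$, leaving all else unchanged. If $\phi$ is constant on every group, we omit $J_g$ and replace all blocks.

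\begin{lemma}[Scrambling]\label{lem:scr}
Let $F$, with $|F|\le1$, be a statistic of a sequence of records, computed by a randomized circuit of polynomial size. Scrambling all the records changes $\E F$ by at most $2G\eta$. The expectation includes the secret.
\end{lemma}
\begin{proof}
Replace the blocks one group $h\ne g$ at a time. In the step for $h$, condition on $\pi$, the patterns, the other keys and all blocks of the other groups. This fixes $B$, $\Gamma$ and $J_g$ in each record. It also fixes $\phi(Y)$, which does not depend on $J_h$. What remains is a sequence of encodings of fixed bits under the independent key $s_h$. A circuit that accepts with probability $(1+F)/2$ shows that this step changes $\E F$ by at most $2\eta$.
\end{proof}

When applying the lemma we ignore the exponentially small rounding errors made in computing logarithms and in sampling.

\section{One vs.\ All (OVA)\label{sec:ova}}
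Each OVA problem splits at most one group, so its learner may be able to tell whether that group is active. Together the learners may thus know the whole pattern. We defeat them by hiding the ranks.

\begin{theorem}[OVA regret]\label{thm:ova}
Under Assumption~\ref{as:lwe}, for every $\delta\in(0,1)$ there is a sequence of random $K$-class problems, easy for Softmax, such that for any efficient binary learners and all large $K$,
\[
\E L(Q^{\mathrm{OVA}})\ge(1-\delta)\log K .
\]
\end{theorem}
\begin{proof}
Use the LWE encoder and the groups $0,1,\dots,M$, where $M=\lfloor K/m\rfloor-1$. Group $0$ has rank $0$, and the other ranks form a uniformly random permutation of $1,\dots,M$. Put $\lambda=1/\lceil\log K\rceil$. Let $\Gamma=0$ with probability $\lambda$, and otherwise let $\Gamma$ be uniform on $\{1,\dots,M\}$.

Given $\Gamma$, set $B_\Gamma=1$ and make all groups of smaller rank inactive. Each group $h$ of larger rank is active independently, with probability
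\[
\lambda\quad\text{if }\Gamma\ne0,\qquad\qquad (1-\lambda)\frac{M-\pi(h)}{M}\quad\text{if }\Gamma=0 .
\]
We need three properties of this law.

First, for $h\ge1$ we have $\Pr(\Gamma=h\mid\pi)=(1-\lambda)/M$ and
\[
\Pr(B_h=1,\Gamma\ne h\mid\pi)
=\lambda(1-\lambda)\frac{\pi(h)-1}{M}+\lambda(1-\lambda)\frac{M-\pi(h)}{M}
=\lambda(1-\lambda)\frac{M-1}{M}.
\]
So the law of $(B_h,\ind{\Gamma=h})$ does not depend on $\pi$. This is also true for $h=0$. A scrambled training pair for the class $(h,j)$ is generated from these two bits, the key $s_h$ and fresh randomness. Hence
\begin{equation}\label{eq:blind}
\text{given the keys, a scrambled OVA training set is independent of $\pi$.}
\end{equation}
For an unused class this is immediate.

Second, let $A$ be the set of active groups. After averaging over $\pi$, the law of $(B,\Gamma)$ is invariant under permutations of $1,\dots,M$. Therefore
\begin{equation}\label{eq:unif}
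\Pr(\Gamma=h\mid B)=\frac1{|A|}\qquad\text{whenever }B_0=0\text{ and }h\in A .
\end{equation}

Third, given $B_0=0$, the size $|A|$ is distributed as $1+\mathrm{Bin}(r-1,\lambda)$ with $r$ uniform on $\{1,\dots,M\}$. Given $r$, the mean of $1/|A|$ is at most $1/(\lambda r)$. Jensen's inequality and $M!\ge(M/e)^M$ give
\begin{equation}\label{eq:large}
\E\bigl[\ind{B_0=0}\log|A|\bigr]\ge(1-\lambda)\log\frac{\lambda M}{e}
\ge\Bigl(1-\frac\delta2\Bigr)\log K-O(\log\log K).
\end{equation}

Now consider a test sample. Its loss is nonnegative. When $B_0=0$, keep only the classes $(h,J_h)$ with $h\in A$ in the normalization. The inequality of arithmetic and geometric means gives
\[
\log\frac1{Q^{\mathrm{OVA}}(Y\mid X)}\ge\log|A|+\sum_{h\in A}\Bigl(\frac1{|A|}-\ind{\Gamma=h}\Bigr)\log q_{h,J_h}(X).
\]
Consequently
\begin{equation}\label{eq:lin}
\E L(Q^{\mathrm{OVA}})\ge\E\bigl[\ind{B_0=0}\log|A|\bigr]+\sum_{h\ge1}\sum_{j=1}^m\E\bigl[w_{h,j}\log q_{h,j}(X)\bigr],
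\end{equation}
where
\[
w_{h,j}=\ind{B_0=0,\ J_h=j}\Bigl(\frac1{|A|}-\ind{\Gamma=h}\Bigr).
\]

Each term of the double sum involves a single learner, and is the mean of a polynomially bounded statistic of $N+1$ records. By Lemma~\ref{lem:scr}, scrambling the blocks outside group $h$ changes it negligibly. After scrambling, condition on the keys and the test pattern $B$. By \eqref{eq:blind}, the pair $(q_{h,j}(X),J_h)$ is then independent of $\pi$, and hence of $\Gamma$. By \eqref{eq:unif}, the term is zero. So the double sum in \eqref{eq:lin} is negligible, and \eqref{eq:large} completes the proof.
\end{proof}

The next corollary covers other ways of combining the outputs, such as taking the largest. Its proof runs each learner twice with the same secret, a device from leakage-resilient cryptography \cite{DY}.

\begin{corollary}[OVA with arbitrary fusion]\label{cor:fusion}
In Theorem~\ref{thm:ova}, suppose the learners use independent samples and random bits, and their classifiers have $O(\log K)$-bit outputs. Then, for large $K$, every fixed rule mapping $X$ and the $K$ outputs to a distribution has expected log-loss at least $(1-\delta)\log K$. Every fixed rule mapping them to a class errs with probability $1-o(1)$. The rules need not be efficient.
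\end{corollary}
\begin{proof}
Let $\Omega$ consist of the secret and the test sample. Fix a class $y$ and an output value $z$. Let $\tilde q_y$ be the classifier obtained from a scrambled training set, and put
\[
\Delta(\Omega)=\Pr(q_y(X)=z\mid\Omega)-\Pr(\tilde q_y(X)=z\mid\Omega).
\]
Form two copies of $\ind{q_y(X)=z}-\ind{\tilde q_y(X)=z}$, using the same $\Omega$ and four separate training sets. Their product has mean $\E\Delta^2$. If all records are scrambled beforehand, the four training sets are conditionally i.i.d., and the product has mean zero. By Lemma~\ref{lem:scr}, $\E\Delta^2$ is negligible.

There are polynomially many pairs $(y,z)$, and the outputs are independent given $\Omega$. We can therefore couple $(q_y(X))_y$ and $(\tilde q_y(X))_y$ so that they differ with negligible probability $\gamma$. This changes the conditional entropy of $Y$ by at most $\gamma\log K$ plus the binary entropy of $\gamma$.

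By \eqref{eq:blind}, the vector $(\tilde q_y(X))_y$ is independent of $Y$ given the keys and $X$. Given the keys and $X$, the pattern is known, and by \eqref{eq:unif} the label is uniform on $|A|$ classes when $B_0=0$. The first claim follows from \eqref{eq:large}. The probability of a correct guess is at most
\[
\gamma+\lambda+\frac1M\sum_{r=1}^M\frac1{\lambda r}=o(1).\qedhere
\]
\end{proof}

\section{Hierarchical Classification\label{sec:tree}}
For a given tree we choose the groups so that each node splits at most one of them. We choose the pattern so that this group is active in every sample that reaches the node.

\begin{theorem}[Hierarchical tree regret]\label{thm:tree}
Under Assumption~\ref{as:lwe}, for every $\delta\in(0,1)$ and every sequence of trees $T$ with $K$ leaves, there are random problems, easy for Softmax, such that for any efficient node learners,
\[
L(Q^T)\ge(1-\delta)\log K
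\]
with probability $1-o(1)$ as $K\to\infty$.
\end{theorem}
\begin{proof}
For any bit encoder with $m\ge2$ and $K\ge5m$, we construct a problem with $G\ge K/(2m)-1/2$ groups such that\begin{equation}\label{eq:general}
\Pr\bigl(L(Q^T)<\log G-\tfrac12\bigr)=O(K^5\eta).
\end{equation}
Lemmas~\ref{lem:enc} and~\ref{lem:easy} then give the theorem.

\emph{The problem.} Process the internal nodes with children before parents. Each leaf sends its own class to its parent. A node that receives fewer than $m$ classes sends them all to its parent, or discards them if it is the root. A node that receives at least $m$ classes forms a group from $m$ of them, discards the rest and sends nothing. No node receives more than $2m$ classes, so $K\le2mG+m$.

Let $v_g$ be the node that forms group $g$, and rank the groups in order of formation. Take $\Gamma$ uniform, and set
\[
B_g=\ind{\pi(g)\ge\pi(\Gamma)}.
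\]

Consider a node $v$. A group formed strictly below $v$ lies inside $S_v^0$ or inside $S_v^1$. The classes received by $v$ travel together, so they contribute to at most one group. Call it $g(v)$, if it exists; it is formed at $v$ or at an ancestor of $v$. All other groups are disjoint from $S_v$. Thus $\phi_v$ is constant on every group except possibly $g(v)$.

\emph{Each node can use only one block.} Clip the outputs to $[K^{-2},1-K^{-2}]$. This raises \eqref{eq:chain} by at most $-(K-1)\log(1-K^{-2})\le1/(K+1)$. For the trained and clipped classifier $q_v$, define
\[
\ell_v=\E\,\ell(q_v(X),\phi_v(Y)),\qquad \tilde\ell_v=\E\,\ell(q_v(\tilde X),\phi_v(Y)).
\]
Here $\tilde X$ is the scrambled version of $X$, and the secret and $q_v$ are held fixed.

Consider the following statistic of $N+2$ records. Train $q_v$ on the first $N$. For each of the other two, draw a fresh scrambled version $\tilde X$ and compute
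\[
\ell(q_v(X),\phi_v(Y))-\ell(q_v(\tilde X),\phi_v(Y)).
\]
Output the product of the two differences. It is bounded by $4\log^2K$ and has mean $\E(\ell_v-\tilde\ell_v)^2$. If the records are scrambled beforehand, its mean is zero. Lemma~\ref{lem:scr} gives
\[
\E(\ell_v-\tilde\ell_v)^2\le8G\eta\log^2K .
\]
By Markov's inequality and a union bound, $|\ell_v-\tilde\ell_v|\le1/(4K)$ for all $v$, except with probability $O(K^5\eta)$. In that case $L(Q^T)\ge\sum_v\tilde\ell_v-1/2$. It remains to show that $\sum_v\tilde\ell_v\ge\log G$ always.

\emph{These blocks do not reveal the group.} Fix the secret and the classifiers. Since $\tilde X$ consists of $Z_{g(v)}$ and independent noise,
\[
\tilde\ell_v\ge\Pr(Y\in S_v)\Bigl[H(\phi_v(Y)\mid Y\in S_v)-I(\phi_v(Y);Z_{g(v)}\mid Y\in S_v)\Bigr].
\]
The information term is absent if $g(v)$ does not exist. By the chain rule along the tree, the entropy terms sum to $H(Y)$. All nodes with $g(v)=g$ lie in the subtree of $v_g$. By the chain rule along that subtree, their information terms sum to at most
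\begin{equation}\label{eq:piece}
\Pr(Y\in S_{v_g})\,I(Y;Z_g\mid Y\in S_{v_g}).
\end{equation}

The event $Y\in S_{v_g}$ says exactly that $\Gamma$ was formed in the subtree of $v_g$. For each such value of $\Gamma$ we have $B_g=1$. On this event, $Z_g$ is therefore independent of $\Gamma$. Given $\Gamma=h\ne g$, it is also independent of $Y$. Given $\Gamma=g$, it determines $Y$. Hence \eqref{eq:piece} equals $\Pr(\Gamma=g)H(Y\mid\Gamma=g)$. Summing over $g$,
\[
\sum_v\tilde\ell_v\ge H(Y)-H(Y\mid\Gamma)=H(\Gamma)=\log G.\qedhere
\]
\end{proof}

The theorem covers balanced trees as well as the chain used in conditional OVA \cite{BO}. It also covers leveraged nodes that are trained from their binary losses. By Lemma~\ref{lem:easy} such nodes can represent an almost perfect classifier, but they cannot be trained efficiently to find it.

\subsection{Choosing the Tree from the Data}
The problem in Theorem~\ref{thm:tree} depends on the tree. To defeat all trees at once we use an encoder with a constant number of indices. It rests on the conjectured security of Goldreich's generator \cite{Gol,AR}, which was applied to hardness of learning in \cite{DV}.

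\begin{assumption}[Local generators]\label{as:prg}
For every constant $c$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ for which the following holds. Let $s$ be uniform on $\{0,1\}^n$, and let $a_1,\dots,a_{n^c}$ be independent uniform $k$-tuples of distinct indices. Then polynomial-size circuits distinguish the pairs $(a_i,P(s_{a_i}))$ from the same tuples paired with independent uniform bits only with advantage $o(1)$.
\end{assumption}

\begin{theorem}[Regret of the best tree]\label{thm:learned}
Under Assumption~\ref{as:prg}, for every $c$ there are constants $K$ and $\epsilon>0$, and random $K$-class problems with $d\to\infty$, with the following properties. Softmax SGD attains any fixed positive expected log-loss from $O(d)$ samples. For any efficient node learners using at most $d^c$ samples, with probability $1-o(1)$,
\[
\min_T L(Q^T)\ge\epsilon .
\]
\end{theorem}
\begin{proof}
Apply the assumption with exponent $c+3$. The predicate $P$ is necessarily nonconstant. Condition $s$ to have between $n/3$ and $2n/3$ ones, which changes its law negligibly. Encode $b$ by a uniform tuple $a$ conditioned on $P(s_a)=b$, and let $Z$ be the concatenation of the $k$ indicator vectors of its entries.

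Use the $m=2^k$ indices $j\in\{0,1\}^k$. If $P(j)=1$, let $\psi_{s,j}$ be the Hamming distance between $s_a$ and $j$, which is linear in $Z$. Otherwise let $\psi_{s,j}=1$. This satisfies Definition~\ref{def:enc}, with $\mathcal{U}$ given by a uniform tuple.

To encode $b$ from the generator's output, take the first of $n$ fresh pairs whose bit equals $b$. Each pair qualifies with probability at least $4^{-k}$ for large $n$, so failure is exponentially unlikely. On uniform bits this procedure yields a uniform tuple. Thus $\eta=o(1)$ for up to $n^{c+2}$ encodings.

Set $K=5m$ and let $\mathcal{T}$ be the finite set of trees on $K$ classes. For each $T\in\mathcal{T}$ take the problem of \eqref{eq:general}, which has $G\ge2$. Give these problems independent secrets and disjoint sets of coordinates. To draw a sample, choose $T$ uniformly, sample from its problem and set all other coordinates to zero.

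Here $d=\Theta(n)$ and $\|X\|=O(1)$. The scores of Lemma~\ref{lem:easy} have constant margin and weight norm $O(\sqrt d)$, so the SGD bound gives the first claim.

Fix $T$. Its node learners can be viewed as learners for the problem built for $T$, which generate the other secrets and samples from their random bits. For large $n$ we have $d^c+2\le n^{c+2}$. By \eqref{eq:general}, with probability $1-o(1)$ the loss of $Q^T$ on that problem is at least $\log2-1/2$. Its total loss is then at least $\epsilon=(\log2-1/2)/|\mathcal{T}|$. A union bound over $\mathcal{T}$ finishes the proof.
\end{proof}

Since $K$ and $\epsilon$ are constants and $c$ is arbitrary, no rule for selecting the tree gives a learner that runs in time polynomial in $d$, $K$ and $1/\epsilon$.

\section{The Number of Parameters\label{sec:size}}
The practical appeal of a tree is that evaluating $Q(y\mid x)$ involves only the parameters on one path \cite{MB}. We now quantify what this saving costs. No computational assumption is made, and the designer knows the distribution.

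Let $\mu_1,\dots,\mu_K$ be independent $\mathcal{N}(0,\sigma^2I_d)$ centers. Let $Y$ be uniform and $X=\mu_Y+W$, with independent noise $W\sim\mathcal{N}(0,I_d)$. Given the centers, the posterior is the Softmax with scores $\mu_y^Tx-\|\mu_y\|^2/2$. Using $\log(1+\sum_iz_i)\le\sum_i\sqrt{z_i}$ on the likelihood ratios, its expected log-loss is at most
\begin{equation}\label{eq:bayes}
(K-1)\,\E e^{-\|\mu_1-\mu_2\|^2/8}=(K-1)(1+\sigma^2/2)^{-d/2}.
\end{equation}
This is below $1/K$ when $\sigma^2\le1$ and $\sigma^2d\ge10\log K$.

\begin{definition}[Path cost]
An architecture is any measurable map $F(\theta,x)\in[0,1]$, fixed before the centers are drawn. Given the centers, the designer chooses a tree and a nonempty binary string $\theta_v$ for each node, and sets $q_v=F(\theta_v,\cdot)$. The path cost is $\frac1K\sum_v|S_v||\theta_v|$, the average number of bits on the path to a label.
\end{definition}

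We use the Gaussian strong data processing inequality (see \cite{EC}). If $R\sim\mathcal{N}(0,aI_d)$, and $R'\sim\mathcal{N}(0,bI_d)$ is independent of $(U,R)$, then
\begin{equation}\label{eq:sdpi}
I(U;R+R')\le\kappa\, I(U;R),\qquad\kappa=\frac a{a+b}.
\end{equation}
Indeed, the conditional entropy power inequality bounds the left side by $-\frac d2\log(1-\kappa+\kappa e^{-2I(U;R)/d})$, and \eqref{eq:sdpi} follows from the concavity of the logarithm. Noise inequalities play a similar role in lower bounds for nearest neighbor search \cite{PTW}.

\begin{theorem}[Log-loss vs.\ path cost]\label{thm:size}
Let $\kappa=\sigma^2/(1+\sigma^2)$. For every architecture and every design with path cost at most $V$,
\[
\E L(Q^T)\ge(1-\kappa)\log\frac{K}{1+4\kappa V}-1 .
\]
\end{theorem}
\begin{proof}
Put $t=1+4\kappa V$, and assume $t<K$, as otherwise there is nothing to prove. Prune the tree so that its internal nodes are those with $|S_v|>t$. Their strings have total length at most $KV/t$.

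Let $\Theta$ describe the shape of the pruned tree and these strings, but not the placement of the classes. The shape takes one bit per vertex, and doubling the length of a string makes it self-delimiting. So $\Theta$ has a prefix-free description of at most $5KV/t$ bits, and $H(\Theta)\le4KV/t$.

Let $C$ be the leaf of the pruned tree that contains $Y$. All entropies below include the randomness of the centers. Each leaf holds at most $t$ classes, so $H(C\mid\Theta)\ge\log(K/t)$. The centers are independent of each other, and $\mu_Y$ is independent of $Y$. Hence
\[
I(\mu_Y;\Theta)\le I(\mu_Y;\Theta\mid Y)=\frac1K\sum_yI(\mu_y;\Theta)\le\frac{H(\Theta)}K\le\frac{4V}t .
\]
By \eqref{eq:sdpi},
\[
I(C;X\mid\Theta)\le I(C,\Theta;X)\le\kappa\,I(C,\Theta;\mu_Y)\le\kappa\Bigl(H(C\mid\Theta)+\frac{4V}t\Bigr).
\]
Finally, $Q^T(Y\mid X)$ is at most the probability that the pruned tree assigns to $C$, and that assignment depends only on $(\Theta,X)$. Therefore
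\[
\E L(Q^T)\ge H(C\mid X,\Theta)\ge(1-\kappa)\log\frac Kt-\frac{4\kappa V}t.\qedhere
\]
\end{proof}

\begin{corollary}[Optimal hierarchical regret]\label{cor:size}
Let $\log^2K\le d\le K^{O(1)}$, $\sigma^2d=10\log K$ and $d\le V\le Kd$. The least expected regret over all architectures and all designs with path cost at most $V$ is
\[
\log\frac{Kd}V\pm O(\log\log K).
\]
\end{corollary}
\begin{proof}
We have $\kappa\log K\le10$ and $1+4\kappa V=O((V/d)\log K)$. The lower bound follows from Theorem~\ref{thm:size} and \eqref{eq:bayes}.

For the upper bound take a balanced tree and a threshold $t\ge1$. Nodes with more than $t$ classes output $1/2$ and store one bit. Every other node is leveraged: it stores the centers of its classes and outputs the true conditional branch probability. The first kind of node contributes at most $\log(2K/t)$ to the loss, and the second at most the Bayes loss.

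Clip the stored coordinates to $[-K,K]$ and round them to multiples of $(Kd)^{-2}$. The expected sum of the resulting changes in the scores $-\|X-\mu_y\|^2/2$ is $o(1)$, and hence so is the change in the loss. The path cost is $O(td\log K)$, and only $O(\log K)$ when $t=1$. Take $t=\max\{1,\lfloor V/(c\,d\log K)\rfloor\}$ for a large constant $c$.
\end{proof}

In particular, a tree of polylogarithmic depth with $d\cdot\mathrm{polylog}(K)$ bits per node extracts only $O(\log\log K)$ of the $\log K$ nats that Softmax extracts. This holds however the classes are clustered.

\subsection{Other Normalized Architectures}
One might try mixtures of trees, or trees in which a class appears at several leaves. In high dimension this does not help, because normalization itself is the obstacle.

\begin{theorem}[Cost of normalization]\label{thm:any}
Let $F\ge0$ be fixed in advance. Given the centers, choose strings $\theta_y$ of at most $V\ge1$ bits such that $Q(y\mid x)=F(y,\theta_y,x)$ satisfies $\sum_yQ(y\mid x)\le1$ for every $x$. Then for every power of two $t\le\min\{\sigma^{-2},K-1\}$,
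\[
\E L(Q)\ge\Bigl(1-\sqrt{2t\sigma^2V/K}\Bigr)\log t-\log3 .
\]
In the setting of Corollary~\ref{cor:size}, the expected regret is at least $\log\min\{d,Kd/V\}-O(\log\log K)$.
\end{theorem}
\begin{proof}
We build one observation that looks typical to many classes at once. Draw distinct uniform classes $y_0,\dots,y_t$ and independent uniform signs $\xi_0,\dots,\xi_t$. Put
\[
R=\sum_{i=1}^t\xi_i\mu_{y_i},\qquad W^*=R+\sqrt{1-t\sigma^2}\,W,\qquad X^*=\xi_0\mu_{y_0}+W^* .
\]
The $t+1$ classes enter $X^*$ symmetrically, so $\E Q(y_0\mid X^*)\le1/(t+1)$. Conditioning on $\xi_0=1$ gives
\begin{equation}\label{eq:crowd}
\E Q(y_0\mid\mu_{y_0}+W^*)\le2/t .
\end{equation}

Fix $y_0=y$ and write $U=(\theta_y,\mu_y)$. Randomly order the other centers and give them random signs. Cut them into batches of $t$, dropping the remainder, and apply a Hadamard matrix to each batch. This produces $t\lfloor(K-1)/t\rfloor\ge K/2$ Gaussian vectors $R_i$, independent of each other and of $\mu_y$. Each pair $(U,R_i)$ has the law of $(U,R)$. Thus
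\[
\frac K2\,I(U;R)\le\sum_iI(\theta_y;R_i\mid\mu_y)\le H(\theta_y)\le2V .
\]
By \eqref{eq:sdpi}, $I(U;W^*)\le4t\sigma^2V/K$. Since $W^*\sim\mathcal{N}(0,I_d)$, this mutual information is the divergence between the laws of $(U,W^*)$ and $(U,W)$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2t\sigma^2V/K}$.

The truncated loss $\min\{-\log Q,\log t\}$ lies in $[0,\log t]$ and is at least $-\log(Q+1/t)$. With noise $W^*$, its mean is at least $\log(t/3)$, by \eqref{eq:crowd} and Jensen's inequality. Replacing $W^*$ by $W$ gives the first claim. For the second, take the largest power of two not exceeding $\min\{d,Kd/V\}/\log^3K$. If there is none, the claim is trivial.
\end{proof}

\section{Concluding Remarks\label{sec:conc}}
The regret of OVA and hierarchical classifiers decomposes into binary regrets, but the difficulty of learning does not. Both methods can turn a convex problem with vanishing log-loss into one on which efficient learners barely improve on guessing. We close with three points about the scope of the results.

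\begin{enumerate}
\item \underline{The source of hardness:} The obstacle in Theorems~\ref{thm:ova} and~\ref{thm:tree} is computational. The secret has $O(K\log K)$ bits, so exhaustive search learns each binary problem from polynomially many samples. Some complexity assumption is therefore needed.

\item \underline{Methods that escape:} The pairwise problems of \cite{HT} inherit the margin of Lemma~\ref{lem:easy} and remain easy, at the price of $\binom K2$ classifiers. Leveraged nodes initialized from a fitted Softmax also escape, since that initialization uses the multiclass labels. Theorem~\ref{thm:tree} shows that some such access to the labels is necessary in general.

\item \underline{What remains open:} For a tree that is random or learned from the data, we prove regret close to $\log K$ only for small nodes. For arbitrary efficient nodes, Theorem~\ref{thm:learned} gives only a small constant. We do not know whether regret $(1-\delta)\log K$ is possible in that case, or for dense random output codes.
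\end{enumerate}

\end{document}
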